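# The Price of Fairness in Prefix-Cached LLM Serving

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM server saves computation by running requests with a common prefix together, and it isolates clients by interleaving their requests. We determine how much the second goal costs the first. Suppose $n$ clients have waiting requests with total service demands $W_1\le\dots\le W_n$, and let $W_0=0$. For large backlogs and a sufficient cache, the worst-case factor by which fairness increases the number of prefilled tokens is
$$H=\sum_{i=1}^n\Big(1-\frac{W_{i-1}}{W_i}\Big)\le 1+\ln\frac{W_n}{W_1}.$$
No schedule with a bounded service gap does better, even if it knows all output lengths. A randomized ordering of each client's own requests attains $(1+\varepsilon)H$ in expectation, up to an additive constant, while the Virtual Token Counter chooses among clients as usual. Output lengths are bounded and fixed in advance, but unknown. With the other parameters fixed, the required cache is nearly linear in $n$ and is bounded independently of the number of requests. A linear cache is necessary. Randomization is also necessary: if output lengths vary widely enough, every deterministic fair scheduler loses a factor of about $n/2$ on some workload with $H=1$. For jobs that arrive over time, we extend the formula up to a constant factor and a logarithmic additive term per job.

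## 1 Introduction

A shared LLM service has to protect clients from one another while using its accelerators well. The Virtual Token Counter (VTC) of Sheng et al. [1] provides the protection. It always serves the client that has received the least service, so backlogged clients stay within a bounded gap. Prefix caching [2] provides much of the efficiency. If requests run in the depth-first order of their prefix tree, each shared prefix is computed once.

The two mechanisms ask for different orders. Sheng et al. point out this conflict, suggest tolerating a larger gap, and leave the question open [1, Appendix C.1]. Deficit Longest Prefix Match (DLPM) [3] follows the suggestion. It comes with fairness bounds, and its cache behavior is measured experimentally. This leaves two basic questions. How much recomputation does fairness force? How much of it can a larger gap avoid?

A factor of $n$ is easy to achieve: give each client a private cache and let it traverse its own requests. This gives up all sharing between clients. Some loss is also unavoidable. Suppose two clients query the same documents, and the second has twice as many requests on each. The first must visit every document in the time the second finishes half of its work. At least half of the documents are therefore needed again.

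We show that this mismatch of speeds is the only asymptotic obstacle, once the cache is large enough. In particular, the price does not have to grow with the number of clients. It is $1$ for equal demands, and at most $3.31$ when all demands lie within a factor of ten.

Our contributions are as follows.

- **The exact price.** For a backlog present at the start, we give a request order for VTC with asymptotic ratio $(1+\varepsilon)H$, using a cache nearly linear in $n$ (Theorem 4.4). We prove a matching lower bound (Theorem 4.6). The upper bound converts any given cache-aware order, so it also covers cached adapters and documents.
- **What is needed to attain it.** With unknown lengths, deterministic schedulers can be forced to give up nearly all sharing (Theorem 4.7). If the cache cannot hold one prompt per client, the price is unbounded (Theorem 4.8).
- **The value of a larger gap.** For a backlog with known lengths, VTC can match any loosely fair schedule up to a factor $1+\varepsilon$ and an additive term. It needs a larger cache, whose size does not depend on the looser gap (Theorem 4.10).
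- **Arrivals.** For jobs that arrive over time, an integral form of $H$ gives the price up to an absolute constant and an additive term per job (Theorem 4.11).

The results are theoretical. They count cache loads rather than running time, and the additive terms and constants are large.

## 2 Background

### 2.1 Serving with a Cache

We use continuous batching without preemption, as in [1]. A request has at most $L_{input}$ input tokens and $L_{output}$ output tokens, and the running batch holds at most $M$ tokens. As in the analysis of [1], the running requests have at most $M$ tokens left to generate. At most $G=ML_{output}$ other requests are dispatched while one request runs.

Each request $r$ has a known *footprint*, a set of at most $L$ unit-size items. The footprint of a set of requests is the union of their footprints. The cache starts empty and holds $C$ items. It must contain the footprint of $r$ when $r$ is dispatched. The *cost* of a schedule is the number of item loads.

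A running request keeps its data in the batch memory, which is accounted separately. If a system can reuse items from that memory too, add $M$ to $C$ in the lower bounds.

With *prefix footprints*, the items of a request are the nonempty prefixes of its prompt, one per token. The cost is then the number of prefilled tokens. Let $N$ be the number of distinct items. Every schedule costs at least $N$. The lexicographic order costs exactly $N$ with a cache of size $L$, because the requests that contain a given prefix are consecutive in it [2, Theorem 3.1].

### 2.2 Existing Approaches

A scheduler has two parts. The *client rule* decides whose turn it is, and the *request rule* picks one of that client's waiting requests.

VTC keeps a counter for each client. It adds $w_p$ per input token at dispatch and $w_q$ per generated token. Its client rule selects the backlogged client with the smallest counter. A client that joins the queue has its counter raised to at least that minimum. If the queue is empty, the counter of the last client to leave is used instead.

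VTC's request rule is first come, first served. Its bound on the service gap [1, Theorem 4.4] and its work conservation do not depend on this rule. We change only the request rule and the eviction policy. DLPM instead loosens the client rule by a quantum and prefers requests with long cached prefixes.

### 2.3 Challenges

To share a load, two clients must reach the same data at nearly the same time. Three things stand in the way.

1. Clients with different demands move through their requests at different relative speeds.
2. Each client may spread its demand over the data very unevenly.
3. Output lengths are unknown, so even clients that follow one common order drift apart.

A bounded cache cannot absorb a drift that grows with the backlog.

## 3 Definition of the Price of Fairness

| Notation | Meaning |
|---|---|
| $s_r,\ \hat s_r$ | service of request $r$, and a known lower estimate |
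| $\rho$ | known bound on $s_r/\hat s_r$ |
| $V,\ \Delta$ | virtual clock and lag |
| $a_j,\ W_j$ | starting clock value and demand of job $j$ |
| $L,\ C$ | largest footprint and cache size |
| $N$ | number of distinct items |

### 3.1 Measurement of Service

The service $s_r$ of a request is $w_p$ times its input length plus $w_q$ times its output length. It is fixed when the request arrives, and the scheduler learns it when the request finishes.

The scheduler knows an estimate $\hat s_r$ and a number $\rho$ such that
$$1\le\hat s_r\le s_r\le\rho\,\hat s_r .$$
The first inequality is a choice of unit: service is measured in multiples of the smallest estimate. No predictor is needed. Counting the input and one output token gives an estimate with $\rho\le L_{output}$, and $\rho$ is close to $1$ when prompts are much longer than outputs. Known lengths correspond to $\rho=1$.

### 3.2 Fairness

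Events happen one at a time. A client is *backlogged* if it has a waiting request. At a dispatch, all quantities are read just before the request leaves the queue. Let $D_i(t_1,t_2)$ be the total service of the requests of client $i$ dispatched in $[t_1,t_2)$.

**Definition 3.1 (Lag).** A schedule has *lag* $\Delta$ if there is a nondecreasing *clock* $V$, with $V(0)=0$, such that
$$\big|D_i(t_1,t_2)-(V(t_2)-V(t_1))\big|\le\Delta \tag{1}$$
whenever $i$ is backlogged throughout $[t_1,t_2]$. We always take $\Delta\ge\max_r s_r$. A client rule has lag $\Delta$ if (1) holds under every request rule, for a clock that the scheduler can read.

**Lemma 3.2.** *The client rule of VTC has lag $w_pL_{input}+w_qM$.*

All proofs omitted from the main text are in Appendix A.

Bounded lag also follows from fairness in the sense of [1]. Suppose all requests are present at time $0$, and the services received by backlogged clients differ by at most $\delta$. Take the smallest of these services as the clock. Then $D_i(0,t)-V(t)\in[0,\delta+w_qM]$ for backlogged $i$, which gives (1).

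### 3.3 The Price

A *job* is a finite set of requests that one client submits together. Each client serves its jobs in order, and may reorder the requests within a job. A job is *active* while it is the oldest job of its client that has a waiting request.

Let $a_j$ be the clock value when job $j$ becomes active, and let its *demand* $W_j$ be its total service. By (1), its last request is dispatched within $2\Delta$ of clock value $a_j+W_j$, whatever the request rule.

**Definition 3.3 (Price).** For a set $\mathcal J$ of jobs, let
$$H(\mathcal J)=\int_0^\infty\max_{j\in\mathcal J}\frac{\mathbf 1[a_j\le v<a_j+W_j]}{W_j}\,dv .$$

A *backlog* consists of one job per client, all present at time $0$. Sort its demands and put $W_0=0$. Since $1-x\le\ln(1/x)$,
$$H=\sum_{i=1}^n\frac{W_i-W_{i-1}}{W_i}\le\min\Big\{n,\ 1+\ln\frac{W_n}{W_1}\Big\}. \tag{2}$$

## 4 Achieving the Price

### 4.1 Coupled Release

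Our request rule, Coupled Release, cuts a cache-friendly order into blocks. Each client receives a random release time for each block, uniform over the client's predicted lifetime. The release times are coupled so that they coincide between clients as often as possible.

To stop the drift, each client sets aside its few heaviest blocks as a *reserve*, which it uses whenever it has no released work. Choosing the heaviest blocks is essential. It makes the spare capacity large relative to every remaining block, so delays stay short however unevenly the demand is spread.

Fix $\varepsilon\in(0,1]$ and put
$$\gamma=\frac{\varepsilon}{n\rho},\qquad q=2\ln\frac2\gamma,\qquad K=\frac{4q}{\gamma}.$$

**Blocks.** A *reference order* is any order of the requests, fair or not, that can be served at cost $X$ with a cache of size $C_0\ge L$.

**Lemma 4.1.** *Let $\Lambda=2C_0(1+1/\varepsilon)$ and $A_1=\Lambda\lceil16K/\gamma\rceil$. A reference order can be cut into $B\ge16K/\gamma$ blocks, some possibly empty, each with a footprint of size at most $\Lambda$, such that $B\Lambda\le(1+\varepsilon)X+A_1$.*

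**Warm-up.** A few requests are served *unplanned*, in a separate cache area of size $L$, at cost at most $L$ each. Given a failure probability $\varphi$, let
$$k=\lceil2048\rho^2\gamma^{-2}\ln(2/\varphi)\rceil,\qquad \xi=(k+G+1)\Delta,\qquad \hat S_j=\sum_{r\in j}\hat s_r .$$
Job $j$ is *large* if $\hat S_j\ge128\xi/\gamma$. All requests of the other jobs are unplanned.

On becoming active, a large job draws $k$ of its requests independently, with probabilities $\hat s_r/\hat S_j$. It dispatches the drawn requests first, each once, and then arbitrary requests until the drawn ones have finished. These dispatches are unplanned.

Let $\hat W_j$ be $\hat S_j$ times the average of $s_r/\hat s_r$ over the draws. The warm-up *succeeds* if $|\hat W_j-W_j|\le\gamma\hat S_j/64$. The *horizon* of the job at clock value $v$ is
$$T_j=(1-3\gamma/8)\,(a_j+\hat W_j-v).$$

**Lemma 4.2.** *For a large job, $\hat S_j\le\hat W_j\le\rho\hat S_j$. Its warm-up ends by clock value $a_j+\xi$ and succeeds with probability at least $1-\varphi$.*

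*Suppose the job is still active after its warm-up, at a clock value $v\le a_j+3\hat W_j/5$. Then $\hat W_j/4\le T_j\le\hat W_j$, and the job has at most $4T_j$ requests. If the warm-up succeeded, the total service $W_j'$ of its waiting requests satisfies*
$$W'_j\ge8\Delta/\gamma,\qquad(1-\gamma/2)W_j'\le T_j\le(1-\gamma/4)W_j'. \tag{3}$$

**Plans.** A *plan* serves the waiting requests of at most $n$ active jobs, given blocks and horizons. Number the jobs so that $0=T_0<T_1\le T_2\le\cdots$, and measure the clock from the start of the plan. With an empty maximum read as $0$, put
$$H_T(v)=\int_0^v\max\{1/T_i:T_i\ge x\}\,dx,\qquad z_i=\frac{KT_i}{B},\qquad \mu=4KH_T(\infty)+16n\Delta .$$
The plan is prepared in three steps.

*Reserve.* The *portion* $(i,b)$ is the set of requests of job $i$ in block $b$. The $\lceil\varepsilon B/n\rceil$ portions of job $i$ with the largest total estimates form its reserve. Its other nonempty portions are *regular*.

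*Release times.* Independently for each block $b$, draw $\tau_{1,b}$ uniformly from $(0,T_1]$. For $i=2,3,\dots$, let $\tau_{i,b}=\tau_{i-1,b}$ with probability $T_{i-1}/T_i$. Otherwise draw $\tau_{i,b}$ uniformly from $(T_{i-1},T_i]$. This is the update of reservoir sampling [11].

*Windows.* The *window* of a regular portion $(i,b)$ is $[\tau_{i,b},\ \tau_{i,b}+2z_i+2\Delta]$. A block is *open* during the windows of its regular portions. A regular portion is *admitted* if fewer than $2\mu$ other blocks are open at its release time. A block is *held* during the windows of its admitted portions.

> **Algorithm 1: Coupled Release.** The client rule has selected the owner of job $i$, at clock value $v$.
>
> 1. If job $i$ has a waiting regular request with release time at most $v$, pick one with the smallest release time.
> 2. Otherwise, if it has a waiting reserve request, pick the next one, going through the reserve one portion at a time.
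> 3. Otherwise, pick a waiting regular request with the smallest release time.
> 4. When the request is dispatched, its portion becomes the job's current regular portion or current reserve portion. Evict all items outside the footprints of the held blocks and the current portions. Load the request's missing items.

The rule always names a request, so it never makes a client give up its turn. With prefix footprints, the cached set stays closed under taking prefixes.

#### 4.1.1 Cost for a backlog

Call a job in a plan *accurate* if it satisfies (3) when the plan starts. The next lemma is the core of the analysis.

**Lemma 4.3.** *Consider a plan under a client rule with lag $\Delta$, with blocks as in Lemma 4.1, in which each job $i$ has at most $4T_i$ requests.*

1. *The plan caches at most $(2\mu+2n+1)\Lambda$ items, and each portion costs at most $\Lambda$.*
2. *There is a random variable $Y\ge0$, with $\mathbb E\,Y\le6\varepsilon B$ given the history before the plan, for which the following holds simultaneously for all $v$. The requests of accurate jobs dispatched at clock values up to $v$ cost at most $\Lambda\,(B\,H_T(v)+Y)$.*

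*Both statements remain true if the plan is abandoned at an arbitrary time.*

**Theorem 4.4 (Cost for a backlog).** *Consider a backlog, a client rule with lag $\Delta$ such as VTC, and a reference order of cost $X$ with cache size $C_0$. For every $\varepsilon\in(0,1]$, Coupled Release can be run so that*
$$\mathbb E[\mathrm{cost}]\le(1+\varepsilon)\,H\,X+A,$$
*where $A$ is polynomial in $n,\rho,\Delta,C_0,G,1/\varepsilon$ and does not otherwise depend on the workload. In every run, the cache size is*
$$O\!\left(\frac{nC_0}{\varepsilon}\Big(\frac{\rho\bar H}{\varepsilon}\ln\frac{2n\rho}{\varepsilon}+\Delta\Big)\right),\qquad \bar H=\min\Big\{n,\ 1+\ln\frac{4\rho^2W_n}{W_1}\Big\}.$$
*With prefix footprints one may take $C_0=L$ and $X=N$. The comparison is then with the best unfair schedule for an unlimited cache.*

*Proof.* Use $\varphi=\varepsilon/n^2$. Serve requests unplanned until every large job has finished its warm-up. Then start one plan for all large jobs, using the blocks of Lemma 4.1 restricted to their waiting requests.

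By Lemma 4.2, the plan starts at a clock value $v\le\xi$. By (1), each client has dispatched service at most $\xi+2\Delta\le3\xi$ by then. So all large jobs are still active, and Lemma 4.2 applies to them. Every request has estimate at least $1$, so the whole run has at most $128n\xi/\gamma$ unplanned requests.

In every run, $W_i/(4\rho)\le T_i\le\rho W_i$. Applying (2) to the horizons gives $H_T(\infty)\le\bar H$. The cache bound now follows from Lemma 4.3(1).

Suppose all warm-ups succeed. Then all large jobs are accurate, and
$$W_i\ge T_i\ge(1-3\gamma/8)(1-\gamma/64-\gamma/128)\,W_i\ge(1-\gamma/2)W_i .$$
Comparing integrands gives $H_T(\infty)\le H/(1-\gamma/2)\le(1+\varepsilon)H$. By Lemma 4.3(2), the plan has expected cost at most $B\Lambda((1+\varepsilon)H+6\varepsilon)$.

Some warm-up fails with probability at most $\varepsilon/n$. In that case the plan costs at most $nB\Lambda$, by Lemma 4.3(1). Since $1\le H\le n$,
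$$\mathbb E[\mathrm{cost}]\le(1+8\varepsilon)HB\Lambda+\frac{128nL\xi}{\gamma}\le(1+17\varepsilon)HX+9nA_1+\frac{128nL\xi}{\gamma}.$$
Running the algorithm with $\varepsilon/17$ completes the proof. ∎

**Remark 4.5.** The proof also applies from any later starting time to any set of waiting requests, provided each client serves its requests in this set before its other requests. The other requests use a separate cache area.

#### 4.1.2 Lower bounds

The lower bounds use $d$ *documents*, which are prompts of length $L$ with distinct first tokens. The prompt of each request is one document, so $N=dL$.

**Theorem 4.6 (The price is necessary).** *Let $\mathcal J$ be a set of $J$ jobs with arbitrary arrival times. Suppose job $j$ has $m_j$ requests of service $1$ on each document. Every schedule with lag $\Delta$ and cache size $C$ costs at least*
$$N\Big(H(\mathcal J)-\frac{6J\Delta}{\min_jW_j}\Big)-2JC .$$

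The bound holds for every run, so it covers randomized schedulers that know all lengths. For a backlog, fix the $m_j$ and let $d$ grow. This realizes any rational ratios between the demands. The cost is at least $(H-o(1))N$ as long as $\Delta=o(W_1)$ and $C=o(N)$. Hence the factor $H$ in Theorem 4.4 is optimal.

**Theorem 4.7 (Randomization is necessary).** *Let $\kappa\le\min\{n,\rho\}$ be a positive integer, and let $m$ be a multiple of $2\kappa-1$. Consider a deterministic scheduler that has only the estimate $\hat s_r$ of a request's service before dispatching it. There is a backlog with equal demands, and $m$ requests per client and document, with the following property. If the scheduler's run has lag $\Delta$ and cache size $C$, it costs at least*
$$\kappa\,\big(N/2-3L\Delta/m-C\big).$$

For $\rho\ge n$, this is asymptotically within a factor of two of sharing nothing between clients. On the same workloads, Theorem 4.4 gives $(1+\varepsilon)N+A$.

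**Theorem 4.8 (A linear cache is necessary).** *Suppose each of $n$ clients has $m$ waiting requests of service $1$ on its own document, so that $N=nL$ and $H=1$. Every schedule with lag $\Delta$ and cache size $C<nL$ costs at least $(nL-C)\lfloor m/(4\Delta)\rfloor$.*

**Remark 4.9.** DLPM does not charge clients for cached input tokens. This does not let it escape Theorem 4.6 on backlogs, or Theorem 4.7 if its ties are broken deterministically.

To see this, define service by output tokens alone. A run that costs more than $nN$ already satisfies both bounds. In any other run, the two measures of a client's service differ by the price of at most $nN$ input tokens. DLPM's gap bound [3, Theorem 4.1] then gives a lag that does not depend on the number of requests per document. The terms containing $\Delta$ vanish as that number grows.

### 4.2 Looser Fairness Bounds

Theorem 4.6 shows that a larger gap does not help in the worst case. With known lengths, a similar statement holds for each individual workload.

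**Theorem 4.10.** *Consider a backlog with $\rho=1$, and a given schedule for it with lag $\Delta'$, cache size $C_0\ge L$ and cost $X$. Under any client rule with lag $\Delta$, there is a request rule with*
$$\mathbb E[\mathrm{cost}]\le(1+\varepsilon)X+O(n^2L\Delta')+A .$$
*The constant $A$ and the cache size are as in Theorem 4.4, with $\bar H=O(1)$. Neither depends on $\Delta'$.*

### 4.3 Jobs That Arrive over Time

Arrival times and job contents may now depend on the past. A stream of single requests fits this model: when a client has no active job, all its waiting requests form its next job. Write $|j|$ for the number of requests in job $j$, and $\mathcal J_u$ for the set of jobs whose footprint contains item $u$.

The algorithm groups jobs of similar size that start at similar times. Use $\varepsilon=1/(2n\rho)$, and use $\varphi=1/|j|$ for job $j$. Suppose a large job finishes its warm-up at clock value $v$. Let $P$ be the power of two with $2P\le\hat W_j<4P$. The job joins the *cohort* $(P,\lfloor v/P\rfloor)$.

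Each cohort has its own cache area. Whenever a job joins, the cohort abandons its plan and starts a new one for its active jobs. The new plan uses the current horizons, fresh release times, and the lexicographic order of the cohort's waiting requests.

**Theorem 4.11 (Cost with arrivals).** *With prefix footprints and a client rule of lag $\Delta$, this algorithm uses a cache of size $L\cdot\mathrm{poly}(n,\rho,\Delta)$ and satisfies*
$$\mathbb E[\mathrm{cost}]\le\mathbb E\Big[c\sum_uH(\mathcal J_u)+A'\sum_j\ln(2|j|)\Big].$$
*Here $c$ is an absolute constant, and $A'$ is polynomial in $n,\rho,\Delta,L,G$.*

On the workloads of Theorem 4.6, $\sum_uH(\mathcal J_u)=N\,H(\mathcal J)$. So the first term is optimal up to a constant factor, as a function of the starting clock values and demands. Those clock values belong to the run itself, so this is not a competitive ratio in real time. The second term makes the bound informative only for jobs with large footprints.

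## 5 Related Works

**Fairness and locality in LLM serving.** The service measure, the fairness notion and the question studied here come from Sheng et al. [1]. Lemma 3.2 is a variant of their counter invariant. The closest later work is DLPM [3], whose stated guarantees concern service and latency. The optimality of depth-first order without fairness is due to Zheng et al. [2]; see also He [5]. Dexter et al. [4] and Fairway [6] balance prefix reuse against the waiting times of individual requests. We know of no earlier tight bound on the cache cost of fairness between clients.

**Caching and shared access.** In multi-threaded paging, each thread has a fixed request order, and fairness constraints in general rule out competitive algorithms [7]. Our model allows reordering within a job. Sorting buffers [8] allow reordering but have no fairness constraint. Cooperative scans [9] let database queries share reads by accepting data out of order. A logarithmic cost of sharing a stream also appears in harmonic broadcasting [10].

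**Couplings.** The integral of the largest density is a known lower bound on the expected number of distinct values in a coupling; see Makur and Singh [12], and [13] for a recent study of this objective. Reservoir sampling [11] attains that bound for nested uniform distributions. We claim neither fact as new. Our contribution is to show that this quantity governs fair serving, and that the coupling can be carried out with a bounded cache despite uneven demands and unknown lengths.

## 6 Conclusion

For large backlogs and a sufficient cache, fairness multiplies the prefill cost by $H$ in the worst case. This factor depends only on the ratios between demands. VTC attains it, up to $1+\varepsilon$, with a randomized order inside each client's queue, and a larger fixed gap does not improve it. The best dependence of the cache size on $\varepsilon$ and $\rho$ remains open, as does the exact constant with arrivals.

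## References

1. Y. Sheng, S. Cao, D. Li, B. Zhu, Z. Li, D. Zhuo, J. E. Gonzalez, I. Stoica. Fairness in serving large language models. OSDI 2024. arXiv:2401.00588.
2. L. Zheng et al. SGLang: Efficient execution of structured language model programs. NeurIPS 2024.
3. S. Cao, Y. Wang, et al. Locality-aware fair scheduling in LLM serving. arXiv:2501.14312.
4. G. Dexter, S. Tang, A. Fatahibaarzi, Q. Song, T. Dharamsi, A. Gupta. LLM query scheduling with prefix reuse and latency constraints. arXiv:2502.04677.
5. R. He. Prefix sharing is a sorting problem. arXiv:2609.13692.
6. H. Alikhani et al. Fairway: Load-aware KV cache reuse for LLM prefill scheduling. arXiv:2611.02082.
7. E. Feuerstein, A. Strejilevich de Loma. On-line multi-threaded paging. Algorithmica, 2002.
8. H. Räcke, C. Sohler, M. Westermann. Online scheduling for sorting buffers. ESA 2002.
9. M. Zukowski, S. Héman, N. Nes, P. Boncz. Cooperative scans: Dynamic bandwidth sharing in a DBMS. VLDB 2007.
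10. L.-S. Juhn, L.-M. Tseng. Harmonic broadcasting for video-on-demand service. IEEE Transactions on Broadcasting, 1997.
11. J. S. Vitter. Random sampling with a reservoir. ACM Transactions on Mathematical Software, 1985.
12. A. Makur, J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475.
13. B. Phan, G. Flamich, A. Khisti, S. Asoodeh. Multi-marginal couplings for Metropolis-Hastings. arXiv:2605.12807.
14. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.

## A Missing Proofs

### A.1 Lag, Blocks and Warm-up

**Proof of Lemma 3.2.** Let $V$ be the smallest counter of a backlogged client, frozen while the queue is empty. Counters never decrease, and a joining client has a counter of at least $V$ after its lift. So $V$ is nondecreasing.

Let $e_i$ be the counter of client $i$ plus $w_q$ times the number of tokens its running requests have yet to generate. Decoding leaves $e_i$ unchanged. Just before a dispatch by $i$, its counter equals $V$, so afterwards $e_i\le V+w_pL_{input}+w_qM$. After a lift that raises its counter, the counter equals $V$, so $e_i\le V+w_qM$.

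Hence $0\le e_i-V\le w_pL_{input}+w_qM$ whenever $i$ is backlogged. No lift occurs during a backlogged interval, so there $D_i(t_1,t_2)=e_i(t_2)-e_i(t_1)$. This gives (1). ∎

**Proof of Lemma 4.1.** Cut the order greedily into maximal segments with footprints of size at most $\Lambda$. Every segment but the last has more than $\Lambda-L$ items. At most $C_0$ of them are cached when the segment begins. So the reference order pays at least $\Lambda-2C_0=\Lambda/(1+\varepsilon)$ for the segment.

There are therefore at most $(1+\varepsilon)X/\Lambda+1$ segments. If there are fewer than $\lceil16K/\gamma\rceil$, add empty blocks to reach that number. ∎

**Proof of Lemma 4.2.** We drop the index $j$. The sampled ratios lie in $[1,\rho]$ and have mean $W/\hat S$. So $\hat S\le\hat W\le\rho\hat S$. By Hoeffding's inequality, the warm-up fails with probability at most $2\exp(-2k(\gamma/64)^2/\rho^2)\le\varphi$.

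During the warm-up the job dispatches at most $k+G$ requests, of total service at most $(k+G)\Delta<W$. It therefore stays active, and by (1) the clock advances by at most $\xi$.

Let $Q=a+\hat W-v$, so that $2\hat W/5\le Q\le\hat W$. Then $T=(1-3\gamma/8)Q\in[\hat W/4,\hat W]$. The number of requests is at most $\hat S\le\hat W\le4T$.

Now suppose the warm-up succeeded. From (1) and $\Delta\le\gamma\hat S/128$,
$$|W'-Q|\le|W-\hat W|+\Delta\le3\gamma\hat S/128\le\gamma Q/16 .$$
Thus $W'\ge15Q/16\ge3\hat S/8\ge8\Delta/\gamma$. Moreover,
$$(1-\gamma/2)W'\le(1-7\gamma/16)Q\le T\le(1-5\gamma/16)Q\le(1-\gamma/4)W'.\qquad∎$$

### A.2 Analysis of a Plan

We first record a tail bound of a kind that is standard for queues.

**Lemma A.1.** *Place weights $x_b\in[0,x^*]$ independently and uniformly in $(0,T]$. Suppose $\sum_bx_b\le(1-\beta)T$ with $0<\beta\le1$. Fix a point $y$ and a number $z>0$, and let $\lambda=\beta z/(2x^*)$. The probability that some interval $[y-s,y]$ carries weight more than $s+z$ is at most $2e^{-\lambda}/(\beta\lambda)$. The same holds for the intervals $[y,y+s]$.*

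*Proof.* Let $h=z/2$ and $\theta=\beta/x^*$, so that $\theta h=\lambda$. Let $S_l$ be the weight in the interval of length $lh$. If the event occurs for some $s$, then $S_l>(l+1)h$ for $l=\lfloor s/h\rfloor+1$.

By convexity, $e^{\theta x_b}-1\le\theta x_b(e^\beta-1)/\beta$. Also $(e^\beta-1)/\beta\le1/(1-\beta/2)$ and $1-\beta\le(1-\beta/2)^2$. Therefore
$$\mathbb E\,e^{\theta S_l}\le\exp\Big(\frac{lh}T\sum_b(e^{\theta x_b}-1)\Big)\le e^{\lambda l(1-\beta/2)} .$$
Markov's inequality gives $\Pr[S_l>(l+1)h]\le e^{-\lambda-\lambda\beta l/2}$. Summing over $l\ge1$ proves the claim. ∎

**Proof of Lemma 4.3.** Condition on the history before the plan.

*Step 1: cache size.* Fix a clock value. Among the admitted portions whose windows contain it, take one with the latest release time. Every other held block was open at that release time. So at most $2\mu+1$ blocks are held. There are at most $2n$ current portions, which gives the cache bound.

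Each job serves its reserve portions one after another, and its regular portions in order of release. (Within a job, ties have probability zero.) So a portion stays current from its first request to its last, and it loads each item at most once. This proves part 1.

*Step 2: the coupling.* Induction on $i$ shows that $\tau_{i,b}$ is uniform on $(0,T_i]$, and that
$$l\le i\ \text{ and }\ \tau_{i,b}\le T_l\quad\Longrightarrow\quad\tau_{l,b}=\tau_{i,b}. \tag{4}$$
A *visit* is a pair $(b,\tau)$ with $\tau=\tau_{i,b}$ for some $i$. The number of visits with $\tau\le v$ is
$$Z(v)=\sum_i\#\{b:T_{i-1}<\tau_{i,b}\le v\},\qquad\text{so}\qquad\mathbb E\,Z(v)=B\,H_T(v).$$

For fixed $i$, the $B$ release times are independent. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], their empirical distribution function is at uniform distance more than $x$ from the true one with probability at most $2e^{-2Bx^2}$. The expected distance is thus at most $2/\sqrt B$. Since $B\ge64/\gamma^2$, the variable $Y_1=\sup_v|Z(v)-BH_T(v)|$ satisfies
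$$\mathbb E\,Y_1\le4n\sqrt B\le\varepsilon B .$$

*Step 3: most portions are admitted.* Fix $v$. If block $b$ is open at $v$, it has a regular portion $(i,b)$ with $v-\tau_{i,b}\in[0,4\Delta]$ or $v-\tau_{i,b}\in[0,4z_i]$. Job $i$ has at most $4T_i$ nonempty portions. So the first case accounts for at most $16n\Delta$ blocks in expectation.

For the second case, take $x\in(0,v]$. Let $l(x)$ be the smallest index with $T_l\ge x$ and $4z_l\ge v-x$, where such an index exists. If the second case holds with $\tau_{i,b}=x$, then $l(x)\le i$, and (4) gives $\tau_{l(x),b}=x$. Its probability is therefore at most
$$\sum_l\Pr\big[\tau_{l,b}\in\{x:l(x)=l\}\big]=\int\frac{dx}{T_{l(x)}}\le\frac{4K}B\,H_T(\infty).$$
The last step substitutes $y=B(v-x)/(4K)$ and uses $T_{l(x)}\ge y$.

So the expected number of open blocks is at most $\mu$, and blocks are open independently of each other. Condition on $\tau_{i,b}$ and apply the Chernoff bound to the other blocks. A regular portion is not admitted with probability at most $e^{-\mu/3}\le e^{-q}\le\gamma$.

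*Step 4: the reserve makes overload rare.* Fix an accurate job and drop its index. Let $R$ be the true service of its reserve, and let $x_b$ be the true service of its regular portion in block $b$.

The reserve holds at least an $\varepsilon/n$ fraction of the total estimate. The estimate of a regular portion is at most the average estimate of a reserve portion. These two facts give
$$R\ge\gamma W',\qquad x_b\le x^*:=\frac R{\gamma B}.$$
By (3), $W'\le T+\gamma W'/2\le T+R/2$. Hence
$$\sum_bx_b=W'-R\le(1-\beta)T,\qquad\text{where }\ \beta=\frac R{2T}\in[\gamma/2,\,1].$$
The unknown $R$ cancels in $\beta z/(2x^*)=K\gamma/4=q$. Also $R\le W'\le2T$, so $x^*\le z$.

Give each regular portion the weight $x_b$ at its release time. Call portion $b$ *crowded* if, for some $s\ge0$, the job's other regular portions put weight more than $s+z$ in $[\tau_b-s,\tau_b]$ or in $[\tau_b,\tau_b+s]$. Condition on $\tau_b$ and apply Lemma A.1 twice. Since $e^{-q}=\gamma^2/4$ and $q\ge1$, the portion is crowded with probability at most $2\gamma$.

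*Step 5: an uncrowded portion is served inside its window.* This step is deterministic, so it holds however the client rule reacts to the random choices. We keep the notation of Step 4.

Suppose a request of portion $b$ is dispatched at time $t$, at a clock value $v>\tau_b+2z+2\Delta$. Let $t'$ be the job's last earlier dispatch under line 2 or 3, or the start of the plan if there is none. Let $v'$ be the clock value at $t'$.

No released regular request of the job was waiting at $t'$. So $v'<\tau_b$, and all its requests dispatched in $(t',t)$ are regular, with release times in $[v',\tau_b]$. Let $S$ be the weight of the other portions in this interval. A request dispatched at $t'$ has service at most $\Delta$, so (1) gives
$$v-v'-\Delta\le D(t',t)\le\Delta+x_b+S .$$
Hence $S>(\tau_b-v')+z$, and $b$ is crowded.

Suppose instead that the first request of $b$ is dispatched at a clock value $v<\tau_b$. This happens under line 3, so the reserve and all earlier regular portions are exhausted. Let $S$ be the weight of the other portions in $[\tau_b,T]$. By (1), $W'-x_b-S\le v+\Delta$. Using (3),
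$$S>(T-\tau_b)+\gamma W'/4-\Delta-z\ge(T-\tau_b)+z .$$
The last inequality uses $\gamma W'/8\ge\Delta$ and $\gamma W'/8\ge2KT/B=2z$. Again $b$ is crowded.

*Step 6: total cost.* Call a regular portion of an accurate job *good* if it is admitted and not crowded. The good portions belonging to one visit are served inside nested windows. Their block is held throughout the largest of these. So together they cost at most $\Lambda$, and they cost nothing before the time of the visit.

Every other portion costs at most $\Lambda$. Let $Y_2$ count the reserve portions, together with the regular portions of accurate jobs that are not good. Since $n\le\varepsilon B$,
$$\mathbb E\,Y_2\le(\varepsilon B+n)+3\gamma nB\le5\varepsilon B .$$
Part 2 follows with $Y=Y_1+Y_2$. This variable depends only on the release times, and Step 5 concerns only dispatches that take place. So the bound also holds for an abandoned plan. ∎

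### A.3 Lower Bounds

The *position* of a request is the total service of the requests of its job that were dispatched before it. By (1), a request of job $j$ at position $p$ is dispatched within $\Delta$ of clock value $a_j+p$. We charge every load to the next dispatch.

**Lemma A.2.** *Suppose job $j$ has requests of service $1$ at positions $p_0,p_0+1,\dots,p_1-1$, and $[x,y)\subseteq[a_j+p_0,a_j+p_1)$. Then at least $y-x-3\Delta$ of these requests are dispatched at clock values in $[x,y)$. If the job has at most $m$ requests per document, all dispatches at those clock values together cost at least $L(y-x-3\Delta)/m-C$.*

*Proof.* Every request with $a_j+p\in[x+\Delta,y-\Delta)$ qualifies. There are at least $y-x-2\Delta-1$ of them, and $\Delta\ge1$. They need at least $(y-x-3\Delta)/m$ documents. At most $C$ items were cached beforehand. ∎

**Proof of Theorem 4.6.** The endpoints of the intervals $[a_j,a_j+W_j)$ cut their union into fewer than $2J$ pieces. For each piece $[x,y)$, apply Lemma A.2 to a job of smallest demand that covers it. Since $L/m_j=N/W_j$, the piece costs at least $N(y-x-3\Delta)/W_j-C$. The terms $(y-x)/W_j$ add up to $H(\mathcal J)$. ∎

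**Proof of Theorem 4.7.** Give every request the estimate $1$. Let $g=dm/(2\kappa-1)$ and $T=\kappa g$, so that $T\ge dm/2$. We assign services according to the order in which each client dispatches its requests.

Client $i\le\kappa$ goes through $\kappa$ phases. Its phase $i$ consists of $T$ requests of service $1$. Each of its other phases consists of $g$ requests of service $\kappa$. This accounts for all $T+(\kappa-1)g=dm$ of its requests. Clients $i>\kappa$ follow the pattern of client $1$. Every demand equals $\kappa T$.

The scheduler is deterministic and sees only the estimates before dispatch. It therefore makes the same choices when the resulting services are fixed in advance.

For each $i\le\kappa$, apply Lemma A.2 to client $i$ and the interval $[(i-1)T,iT)$. Each of these $\kappa$ disjoint intervals costs at least $N/2-3L\Delta/m-C$. ∎

**Proof of Theorem 4.8.** The interval $[0,m)$ contains $\lfloor m/(4\Delta)\rfloor$ disjoint intervals of length $4\Delta$. By Lemma A.2, every client dispatches a request in each of them. Each interval therefore needs all $nL$ items and costs at least $nL-C$. ∎

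### A.4 Looser Bounds and Arrivals

**Proof of Theorem 4.10.** Let *stage* $j$ consist of the requests whose position in the given schedule lies in $[W_{j-1},W_j)$. Only clients $i\ge j$ have such requests. For each of these clients, the total service of stages $1,\dots,j$ lies in $[W_j,W_j+\Delta)$.

Let $X_j$ be the cost of the given schedule at clock values in $[W_{j-1},W_j)$, so that $\sum_jX_j\le X$. All but $O(n\Delta')$ requests of stage $j$ are dispatched at those clock values. Load the cache contents from the start of that period, replay the period, and then serve the exceptions. This gives a reference order for stage $j$ of cost at most $X_j+C_0+O(nL\Delta')$.

In the new schedule, each client serves its stages in order. Stage $j$ *starts* once all requests of earlier stages have been dispatched. Any request dispatched before its stage starts is unplanned.

Requests of earlier stages are dispatched at clock values below $W_{j-1}+2\Delta$. So every request dispatched before stage $j$ starts has position below $W_{j-1}+3\Delta$. Each client thus dispatches at most $4\Delta$ service of stage $j$ early. The remaining demands in the stage are within $5\Delta$ of $W_j-W_{j-1}$.

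If $W_j-W_{j-1}<15\Delta/\varepsilon$, the stage has $O(n\Delta/\varepsilon)$ requests, and we serve them unplanned. Otherwise its remaining demands are within a factor $1+\varepsilon$ of each other, so their price is at most $1+\varepsilon$ by (2). We then apply Theorem 4.4 through Remark 4.5.

Only one stage has a plan at any time. The total expected cost is at most
$$(1+\varepsilon)^2\big(X+nC_0+O(n^2L\Delta')\big)+nA+O(n^2L\Delta/\varepsilon).$$
Rescaling $\varepsilon$ and enlarging $A$ gives the claim. ∎

**Proof of Theorem 4.11.** Write $\xi_j$ for the value of $\xi$ used by job $j$.

*The plans are valid.* A plan of a cohort with parameter $P$ starts less than $P$ clock units after each of its jobs joined. Its starting clock value is thus at most $a_j+\xi_j+P\le a_j+3\hat W_j/5$. By Lemma 4.2, Lemma 4.3 applies, all horizons lie in $[P/2,4P]$, and every job with a successful warm-up is accurate.

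In particular, $H_T(\infty)\le1+\ln8$. At most $n$ cohorts have an active job at any time, which gives the cache bound.

*A cohort has at most $2n\rho$ plans.* Each member has $W_j\ge\hat W_j/\rho\ge2P/\rho$. Between its joining and its last dispatch, the clock advances by at least $W_j-2\Delta-\xi_j\ge W_j/2\ge P/\rho$. So at most $\rho+1\le2\rho$ jobs of each client join the cohort.

*Cost of the cohorts.* Let $N_\Gamma$ be the size of the footprint of all jobs that ever join cohort $\Gamma$. Each of its plans has $B\Lambda\le2N_\Gamma+A_1$ and $H_T(v)\le2\min\{v,4P\}/P$.

All its plans but the last run for less than $P$ clock units in total. So the terms $H_T(v)$ in Lemma 4.3, taken at the ends of the plans, add up to at most $10$.

For the terms $\Lambda Y$, condition on the history before each plan. Their expected sum is at most the expected sum of $6\varepsilon B\Lambda$ over all plans. Since $2n\rho\varepsilon=1$, the planned requests of successful jobs have expected cost at most
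$$16\;\mathbb E\sum_\Gamma(2N_\Gamma+A_1). \tag{5}$$

*Counting cohorts.* Fix an item $u$. From each cohort that contains a successful job of $\mathcal J_u$, choose one such job. A chosen job with parameter $P$ has $P\le W_j\le5P$. It joined its cohort at a clock value in $I_j=[a_j,a_j+W_j)$. So a given $v$ lies in $I_j$ for at most $11$ chosen jobs with parameter $P$.

Let $P_0$ be the smallest parameter of a chosen job covering $v$. Summing over powers of two,
$$\sum_{j\text{ chosen}}\frac{\mathbf 1[v\in I_j]}{W_j}\le\frac{22}{P_0}\le110\max_{j\in\mathcal J_u}\frac{\mathbf 1[v\in I_j]}{W_j}.$$
Integrating over $v$ shows that at most $110\,H(\mathcal J_u)$ jobs were chosen. Therefore
$$\sum_\Gamma N_\Gamma\le110\sum_uH(\mathcal J_u)+L\sum_{j\text{ failed}}|j|. \tag{6}$$

*The remaining requests.* A job whose warm-up fails costs at most $L|j|$. Given the history before it becomes active, it fails with probability at most $1/|j|$. So failures add $O(L)$ per job in expectation, including their contribution to (6).

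Job $j$ has at most $128\xi_j/\gamma$ unplanned requests. This is at most $\ln(2|j|)$ times a polynomial in $n,\rho,\Delta,G$. Finally, there are no more cohorts than jobs. Combining these bounds with (5) and (6) proves the theorem with $c=3520$. ∎
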